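\documentclass[pra,twocolumn,letterpaper]{revtex4}
\usepackage{times}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}
\title{Classical Reading Capacity by Purification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The classical reading capacity of an optical memory is the largest Holevo
information per cell that can be obtained with mixtures of coherent states of
given mean signal energy. For cells encoding two pure-loss channels, it was
computed by Pirandola, Lupo, Giovannetti, Mancini and Braunstein [New J. Phys.
\textbf{13}, 113012 (2011)], who showed that a single-mode coherent state
attains it. We give a shorter proof of their theorem, for all reflectivities,
prior probabilities, energies, and numbers of signal and reference modes. The
two outputs of a classical transmitter have explicit purifications whose
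overlap is the average of an exponential. The theorem then follows from
Jensen's inequality and the monotonicity of the Holevo information under
partial trace. No reduction to pure or single-mode transmitters is needed, and
no entropy has to be shown concave in the energy. As a complement, we prove
that the quantum reading capacity of these cells is strictly larger than the
classical one whenever the reflectivities differ, both occur with positive
probability, and the signal energy is positive.
\end{abstract}

\maketitle

\section{Introduction}

Many tasks in quantum information amount to deciding which of several channels
has acted on a probe. The readout of a digital memory is one of them. In the
model of Ref.~\cite{Pirs}, each cell of an optical disk acts on the incoming
light as one of two lossy channels, and the reader must identify the channel
with a limited mean number of photons. One speaks of ``quantum reading'' when
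the light is nonclassical. To certify that it gives an advantage, one needs the
best performance of all ``classical transmitters'', i.e., of all mixtures of
coherent states on any number of modes.

Pirandola, Lupo, Giovannetti, Mancini and Braunstein~\cite{QRC} found this
benchmark for long blocks of cells which are measured collectively. Their main
theorem gives a closed formula for the ``classical reading capacity'' of a
binary pure-loss cell, and states that a single-mode coherent state attains it.
Their proof splits a classical transmitter into its coherent components and
compresses each component into one mode by beam splitters. It then averages the
resulting Holevo informations, using their concavity in the energy, a property
whose verification is left to the reader. The same route is followed in later
studies of noisy memories~\cite{Thermal} and of imperfectly written
ones~\cite{Ortolano}, where concavity for the more general cells is examined
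numerically. We know of no other proof in the literature.

In this paper we prove the theorem without splitting the transmitter. We purify
its two outputs, so that the averaging takes place inside a single inner
product, before any entropy is computed. The only function whose convexity
matters is then the exponential, and the argument treats every classical
transmitter at once.

The ingredients have clear precedents. Roga, Fannes and
\.{Z}yczkowski~\cite{RFZ} bounded the Holevo information by the entropy of a
correlation matrix, which for two states can be expressed through their
fidelity. The first inequality of our proof is a form of their bound. Jensen's
inequality was applied to the output fidelity of classical transmitters in the
analysis of the single-cell error probability~\cite{Pirs}. For pure
transmitters, Nair~\cite{Nair} purified the outputs with the environmental
modes, wrote the overlap as the average of an exponential of the photon number,
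and applied Jensen's inequality to it. Our contribution is to notice that one
explicit purification of the classical mixture settles the capacity theorem,
with no need for the fidelity or its properties.

The paper has the following structure. Sec.~\ref{ModelSEC} recalls the model
and the standard facts that we use. Sec.~\ref{ClassicalSEC} contains the new
proof and compares it with the earlier one. Sec.~\ref{NonclassicalSEC}, which
that proof does not depend on, gives an analytical proof of the separation
between the quantum and classical capacities, exhibited numerically in
Ref.~\cite{QRC}. We conclude in Sec.~\ref{ConclusionSEC}.

\section{Optical memory with binary cells\label{ModelSEC}}

We adopt the model and notation of Ref.~\cite{QRC}. Alice writes a memory whose
marginal cell is
\begin{equation}
\tilde{\Phi}=\{\kappa_{0},p,\kappa_{1},1-p\}~,
\end{equation}
with $\kappa_{0},\kappa_{1},p\in[0,1]$. This means that the cell acts as the
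pure-loss channel $\phi_{u}$ of transmission $\kappa_{u}$ with probability
$p_{u}$, where $p_{0}=p$ and $p_{1}=1-p$. The channel $\phi_{u}$ maps a
coherent state $|\alpha\rangle$ to $|\sqrt{\kappa_{u}}\alpha\rangle$. We set
\begin{equation}
\Delta:=\sqrt{\kappa_{1}}-\sqrt{\kappa_{0}}~.
\end{equation}

Bob probes each cell with a copy of a transmitter $\rho(s,r,n)$. This is a
state of $s$ signal modes, carrying $n$ mean photons in total, and $r$
reference modes, which bypass the cell. We denote the Hilbert space of all
these modes by $\mathcal{H}$. The two possible outputs are
$\rho_{u}=(\phi_{u}^{\otimes s}\otimes I^{\otimes r})[\rho(s,r,n)]$. With a
collective measurement on a long block, the number of bits that Bob reads per
cell is the Holevo information~\cite{HSW}
\begin{equation}
\chi(\rho_{0},\rho_{1})=\sum_{u}p_{u}S(\rho_{u}\Vert\bar{\rho})~,\qquad
\bar{\rho}=\sum_{u}p_{u}\rho_{u}~,
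\end{equation}
where $S(\cdot\Vert\cdot)$ is the relative entropy. This equals
$S(\bar{\rho})-\sum_{u}p_{u}S(\rho_{u})$ whenever the von Neumann entropy
$S(\bar{\rho})$ is finite, and it remains meaningful otherwise. The quantum
reading capacity $C(\tilde{\Phi}|n)$ is defined as the supremum of $\chi$ over
$s$, $r$ and $\rho(s,r,n)$.

A transmitter is classical if it has the form
\begin{equation}
\rho_{c}=\int dP~|\alpha,\beta\rangle\langle\alpha,\beta|~,\qquad
\int dP~|\alpha|^{2}=n~.\label{classical}
\end{equation}
Here $|\alpha,\beta\rangle$ is the coherent state with signal amplitudes
$\alpha\in\mathbb{C}^{s}$ and reference amplitudes $\beta\in\mathbb{C}^{r}$,
and $P$ is a probability measure on $\mathbb{C}^{s+r}$. The classical reading
capacity $C_{c}(\tilde{\Phi}|n)$ is the supremum of $\chi$ over $s$, $r$ and
these transmitters.

We import one result on entropy, the same that is used in the appendix of
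Ref.~\cite{QRC}. For states on separable Hilbert spaces, the relative entropy
does not increase under partial trace~\cite{Lindblad}, and hence neither does
$\chi$. We also need the familiar value of $\chi$ for two pure states.

\begin{lemma}
\label{pureLEM}Two pure states with overlap
$c=|\langle\psi_{0}|\psi_{1}\rangle|$ and probabilities $p$, $1-p$ have Holevo
information
\begin{equation}
h(c):=H\left[\frac{1}{2}+\frac{1}{2}\sqrt{1-4p(1-p)(1-c^{2})}\right],
\label{hDEF}
\end{equation}
where $H$ is the binary Shannon entropy. The function $h$ is non-increasing on
$[0,1]$.
\end{lemma}

\noindent\textbf{Proof.} Here $\chi=S(\bar{\rho})$. The state $\bar{\rho}$ has
rank at most two, and $\mathrm{Tr}\,\bar{\rho}^{2}=1-2p(1-p)(1-c^{2})$. Its
eigenvalues $\lambda\geq1/2$ and $1-\lambda$ therefore satisfy
$\lambda(1-\lambda)=p(1-p)(1-c^{2})$, which gives Eq.~(\ref{hDEF}). Finally,
$\lambda$ is non-decreasing in $c$, and $H$ decreases on
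$[1/2,1]$.~$\blacksquare$

\section{Classical reading capacity\label{ClassicalSEC}}

We can now prove the main theorem of Ref.~\cite{QRC}.

\begin{theorem}
\label{mainTHM}For every binary pure-loss cell
$\tilde{\Phi}=\{\kappa_{0},p,\kappa_{1},1-p\}$ and every $n\geq0$, we have
$C_{c}(\tilde{\Phi}|n)=H(\xi)$, where
\begin{equation}
\xi=\frac{1}{2}+\frac{1}{2}\sqrt{1-4p(1-p)\left[1-e^{-n(\sqrt{\kappa_{1}}
-\sqrt{\kappa_{0}})^{2}}\right]}~.
\end{equation}
This value is attained by the single-mode coherent state $|\sqrt{n}\rangle$,
without reference modes.
\end{theorem}

\noindent\textbf{Proof.} Take any classical transmitter, as in
Eq.~(\ref{classical}). Its outputs are
\begin{equation}
\rho_{u}=\int dP~|\sqrt{\kappa_{u}}\alpha,\beta\rangle
\langle\sqrt{\kappa_{u}}\alpha,\beta|~.\label{outputs}
\end{equation}
Regard the function
\begin{equation}
\Psi_{u}:(\alpha,\beta)\mapsto|\sqrt{\kappa_{u}}\alpha,\beta\rangle
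\end{equation}
as a unit vector of $L^{2}(P;\mathcal{H})=L^{2}(P)\otimes\mathcal{H}$. It
purifies $\rho_{u}$, because Eq.~(\ref{outputs}) gives
$\langle\Psi_{u}|I\otimes A|\Psi_{u}\rangle=\mathrm{Tr}(\rho_{u}A)$ for every
bounded operator $A$ on $\mathcal{H}$. By the formula for the inner product of
coherent states and Jensen's inequality,
\begin{equation}
c:=\langle\Psi_{0}|\Psi_{1}\rangle=\int dP~e^{-|\alpha|^{2}\Delta^{2}/2}
\geq e^{-n\Delta^{2}/2}~.\label{jensen}
\end{equation}
Monotonicity under partial trace and Lemma~\ref{pureLEM} now give
\begin{equation}
\chi(\rho_{0},\rho_{1})\leq h(c)\leq h(e^{-n\Delta^{2}/2})=H(\xi)~.
\label{chain}
\end{equation}
Conversely, the transmitter $|\sqrt{n}\rangle$ has the pure outputs
$|\sqrt{\kappa_{u}n}\rangle$, with overlap $e^{-n\Delta^{2}/2}$. By
Lemma~\ref{pureLEM}, it attains $H(\xi)$.~$\blacksquare$

\subsection{Comparison with the earlier proof}

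The difference from Ref.~\cite{QRC} is easiest to see for a discrete mixture,
with weights $q_{y}$ and signal energies $n_{y}=|\alpha_{y}|^{2}$. Both proofs
help Bob by giving him a register which holds the label $y$. In
Ref.~\cite{QRC} the register is classical. Here it is kept in superposition,
\begin{equation}
|\Psi_{u}\rangle=\sum_{y}\sqrt{q_{y}}~|y\rangle\otimes
|\sqrt{\kappa_{u}}\alpha_{y},\beta_{y}\rangle~.
\end{equation}
The resulting upper bounds on $\chi$ are, respectively,
\begin{equation}
\sum_{y}q_{y}\,h(e^{-n_{y}\Delta^{2}/2})\quad\text{and}\quad
h\Big(\sum_{y}q_{y}\,e^{-n_{y}\Delta^{2}/2}\Big)~.
\end{equation}
The first is estimated by showing that the composition of the binary entropy, a
square root and an exponential is concave in the energy, for every $p$. For the
second it is enough that $h$ is monotone, which is visible from
Eq.~(\ref{hDEF}).

Thus we keep three elements of the original argument: monotonicity under
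partial trace, the spectrum of a rank-two state, and Jensen's inequality, now
applied to an exponential alone. We remove the concavity of $H(\xi)$ in $n$,
the convexity of $\chi$ over continuous mixtures, the lemma comparing the
capacities of pure and mixed classes of transmitters, and the beam-splitter
reduction. They are replaced by the inner product in Eq.~(\ref{jensen}).

In hindsight, one could also reach the theorem by combining the fidelity bound
of Ref.~\cite{RFZ} (Corollary~4 and Lemma~5 there), carried over to infinite
dimension, with the fidelity estimate behind the classical bound of
Ref.~\cite{Pirs}. That route adds two results to those used here: the
identification of the best overlap of purifications with the root fidelity, and
the joint concavity of the latter. Writing down $\Psi_{u}$ makes both
unnecessary.

\section{Nonclassical transmitters\label{NonclassicalSEC}}

In Ref.~\cite{QRC}, Theorem~\ref{mainTHM} serves as a benchmark, and numerical
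comparisons show that several nonclassical transmitters exceed it in suitable
regimes. One of them is a squeezed coherent state, a probe which has also been
optimized for target detection and reading in Ref.~\cite{Spedalieri}. By
keeping only the first order in the squeezing, we obtain the separation
analytically for all nontrivial parameters. The reason is that a weak squeezing
lowers the output overlap at first order, while it costs energy and purity only
at second order.

\begin{theorem}
\label{sepTHM}For a binary pure-loss cell with $\kappa_{0}\neq\kappa_{1}$ and
$0<p<1$, and for every $n>0$, we have
\begin{equation}
C(\tilde{\Phi}|n)>C_{c}(\tilde{\Phi}|n)~.
\end{equation}
One signal mode, without references, suffices to exceed $C_{c}$.
\end{theorem}

\noindent\textbf{Proof.} Let $D$ be the displacement operator and, in the number
basis, let
\begin{equation}
|v_{t}\rangle:=\frac{|0\rangle-t|2\rangle}{\sqrt{1+t^{2}}}~.
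\end{equation}
For small $\varepsilon>0$, consider the transmitter
\begin{equation}
D(a)|v_{\varepsilon}\rangle~,\qquad
a=\sqrt{n-\frac{2\varepsilon^{2}}{1+\varepsilon^{2}}}~.
\end{equation}
It has exactly $n$ mean photons, since $|v_{\varepsilon}\rangle$ has zero mean
amplitude. Appendix~\ref{APP} verifies two facts. First, the outputs $\rho_{u}$
are within $O(\varepsilon^{2})$, in trace norm, of the pure states
\begin{equation}
|\psi_{u}\rangle=D(\sqrt{\kappa_{u}}a)|v_{\kappa_{u}\varepsilon}\rangle~,
\end{equation}
and all four states are supported on a common subspace of dimension at most
six. Second, with $c_{n}:=e^{-n\Delta^{2}/2}$,
\begin{equation}
\langle\psi_{0}|\psi_{1}\rangle=c_{n}-K\varepsilon+O(\varepsilon^{2})~,
\label{overlap}
\end{equation}
where $K=c_{n}n\Delta^{2}(\kappa_{0}+\kappa_{1})/\sqrt{2}>0$.

Fannes' inequality~\cite{Fannes} states that, in dimension $m$, the condition
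$\Vert\rho-\sigma\Vert_{1}\leq t\leq1/e$ implies
$|S(\rho)-S(\sigma)|\leq t\log_{2}(m/t)$. Applying it to the three entropies in
$\chi$ and using Lemma~\ref{pureLEM}, we get
\begin{align}
\chi(\rho_{0},\rho_{1}) &=h(|\langle\psi_{0}|\psi_{1}\rangle|)
+O(\varepsilon^{2}\log\varepsilon^{-1})\nonumber\\
&=h(c_{n})-h^{\prime}(c_{n})K\varepsilon+o(\varepsilon)~.
\end{align}
Since $0<c_{n}<1$ and $0<p<1$, the argument of $H$ in Eq.~(\ref{hDEF}) lies in
$(1/2,1)$ at $c=c_{n}$ and has positive derivative there. Hence
$h^{\prime}(c_{n})<0$. For small $\varepsilon$ we therefore have
$\chi>h(c_{n})$, and $h(c_{n})=C_{c}(\tilde{\Phi}|n)$ by
Theorem~\ref{mainTHM}.~$\blacksquare$

The hypotheses cannot be relaxed. If $\kappa_{0}=\kappa_{1}$ or $n=0$ the two
outputs coincide, and if $p\in\{0,1\}$ only one of them occurs. In these cases
both capacities vanish.

\section{Conclusion\label{ConclusionSEC}}

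We have rederived the classical reading capacity of a binary pure-loss cell in
the full generality of Ref.~\cite{QRC}. The optimality of the coherent state has
a simple explanation: even after purification, the outputs of a classical
transmitter overlap at least as much as those of a coherent state with the same
signal energy. We have also shown that a small nonclassical perturbation of
that coherent state does strictly better whenever the classical capacity is
nonzero. Our argument uses the facts that there are two channels and that they
keep coherent states pure. It does not cover the thermal cells of
Ref.~\cite{Thermal}, nor does it determine the quantum reading capacity.

\appendix

\section{Calculations for the nonclassical transmitter\label{APP}}

\subsection{Output states}

A pure-loss channel turns an input displacement $D(a)$ into the output
displacement $D(\sqrt{\kappa_{u}}a)$. Thus
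$\rho_{u}=D(\sqrt{\kappa_{u}}a)\,\sigma_{u}\,D(\sqrt{\kappa_{u}}a)^{\dagger}$,
where $\sigma_{u}=\phi_{u}(|v_{\varepsilon}\rangle\langle v_{\varepsilon}|)$.
Summing over the loss of zero, one and two photons, we find
\begin{align}
(1+\varepsilon^{2})\,\sigma_{u} &=(1+\kappa_{u}^{2}\varepsilon^{2})\,
|v_{\kappa_{u}\varepsilon}\rangle\langle v_{\kappa_{u}\varepsilon}|\nonumber\\
&\quad+2\varepsilon^{2}\kappa_{u}(1-\kappa_{u})\,|1\rangle\langle1|\nonumber\\
&\quad+\varepsilon^{2}(1-\kappa_{u})^{2}\,|0\rangle\langle0|~.
\end{align}
It follows that
$\Vert\rho_{u}-|\psi_{u}\rangle\langle\psi_{u}|\Vert_{1}\leq2\varepsilon^{2}$.
Moreover, the states $\rho_{u}$ and $|\psi_{u}\rangle$ are supported on the span
of the six vectors $D(\sqrt{\kappa_{u}}a)|j\rangle$, with $u=0,1$ and
$j=0,1,2$.

\subsection{Output overlap}

Real displacements compose without a phase, so that
$\langle\psi_{0}|\psi_{1}\rangle=\langle v_{\kappa_{0}\varepsilon}|D(d)
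|v_{\kappa_{1}\varepsilon}\rangle$ with $d=a\Delta$. The number-basis expansion
of a coherent state gives
\begin{align}
\langle0|D(d)|0\rangle &=e^{-d^{2}/2}~,\\
\langle2|D(d)|0\rangle=\langle0|D(d)|2\rangle &=\frac{d^{2}}{\sqrt{2}}\,
e^{-d^{2}/2}~.
\end{align}
Since $|\langle2|D(d)|2\rangle|\leq1$, we obtain
\begin{equation}
\langle\psi_{0}|\psi_{1}\rangle=e^{-d^{2}/2}\left[1-
\frac{(\kappa_{0}+\kappa_{1})d^{2}}{\sqrt{2}}\,\varepsilon\right]
+O(\varepsilon^{2})~.
\end{equation}
Substituting $d^{2}=n\Delta^{2}+O(\varepsilon^{2})$ yields Eq.~(\ref{overlap}).

\end{document}
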